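\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\G{\Gamma}
\def\r{\rho}
\def\e{\varepsilon}
\def\Tr{\mathop{\rm Tr}}
\def\la{\langle}
\def\ra{\rangle}
\def\E{{\bf E}\,}

\begin{document}
\title{The Average-Degree Riemann Hypothesis Implies the Semicircle Law for Graphs of Growing Subpolynomial Degree\footnote{{\bf MSC:} 05C50, 05C48, 11M41, 15B52}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an arbitrary sequence of simple graphs with $n$ vertices, average degree $\r\to\infty$ and maximal degree $n^{o(1)}$. Suppose that for every $r<1$ the Ihara zeta function has at most $n^{o(1)}$ poles in the disc $|u|\le r/\sqrt\r$. We prove that this Riemann hypothesis forces the degrees to concentrate, the adjacency eigenvalues to follow the semicircle law, and the poles to follow the Sato--Tate law. For $d$-regular Ramanujan graphs with any $d\ge3$, we show that every eigenvalue angle lies within $O(\log d/\log n)$ of its Kesten--McKay quantile, and we prove an analogue of Littlewood's Lindel\"of bound. No randomness or girth condition is assumed.
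\end{abstract}

\section{Ihara zeta function and the Riemann hypothesis for large graphs}

Let $\G=(V,E)$ be a finite simple graph with $n$ vertices. A walk is non-backtracking if no step reverses the preceding one. By a {\it cycle} we mean a closed non-backtracking walk, with a marked starting point, whose last step does not reverse the first. A cycle may visit a vertex several times. If $N_k$ is the number of cycles of length $k$, the Ihara zeta function is given for small $|u|$ by
$$
Z_\G(u)=\exp\Big(\sum_{k\ge1}{N_k\over k}u^k\Big).
\eqno(1.1)
$$
Let $A$ be the adjacency matrix and $D$ the diagonal matrix of the degrees $d_x$. The theorem of Ihara and Bass \cite{I,Ba} states that
$$
Z_\G(u)^{-1}=(1-u^2)^{|E|-n}\det M(u),\qquad M(u)=I-uA+u^2(D-I).
\eqno(1.2)
$$
For a connected $(q+1)$-regular graph, the Riemann hypothesis asks that $\pm1/q$ be the only possible poles in $|u|<q^{-1/2}$. It holds exactly when the graph is Ramanujan, that is, when all eigenvalues of $A$ other than $\pm(q+1)$ lie in $[-2\sqrt q,2\sqrt q]$; see \cite{Te}.

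Khorunzhiy \cite{Kh} studied (1.2) for Erd\H os--R\'enyi graphs whose mean degree $\r$ tends to infinity more slowly than any power of $n$. The substitution $u=v/\sqrt\r$ turns $M(u)$ into $(1-v^2/\r)I+H(v)$, where
$$
H(v)={v^2\over\r}D-{v\over\sqrt\r}A.
\eqno(1.3)
$$
He proved that for real $v$ the mean eigenvalue distribution of $H(v)$ tends to the semicircle law $\sigma_v$ with centre $v^2$ and radius $2|v|$. This led him to two conjectures. The first is that the mean of $n^{-1}\log Z_\G(v/\sqrt\r)$ converges for $-1<v<1$ to $v^2/2-\int\log(1+\lambda)\,d\sigma_v(\lambda)$, which equals zero. The second is that these graphs satisfy asymptotically a Riemann hypothesis in which the average degree replaces $q$. Their poles have since been located for $\r/\log n\to\infty$ \cite{WW,Kh2}.

A limit law is blind to $o(n)$ eigenvalues, so the semicircle law cannot imply a Riemann hypothesis. We show that the opposite implication holds, and that randomness plays no part in it. Let $\G=\G_n$ be any sequence of simple graphs whose average degree $\r=2|E|/n$ and maximal degree $\Delta$ satisfy
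$$
\r\to\infty,\qquad \Delta\le n^{o(1)}.
\eqno(1.4)
$$
We say that it satisfies the {\it average-degree Riemann hypothesis} if, counting multiplicities,
$$
\#\{\hbox{poles of $Z_\G(v/\sqrt\r)$ in $|v|\le r$}\}\le n^{o(1)}\quad\hbox{for every fixed } r<1 .
\eqno(1.5)
$$
Thus many exceptions are allowed besides the trivial poles.

For growing degree, the semicircle law is known for random models, including random regular graphs \cite{DP,TVW}. Results that deduce a limit law from a spectral gap concern bounded degree. Ab\'ert, Glasner and Vir\'ag \cite{AGV} proved that Ramanujan graphs of fixed degree $d$ have few short cycles, and hence follow the Kesten--McKay law. Their estimate for $k$-cycles contains a factor $(d-1)^{3k}$ and is informative for $k$ up to order $\log\log n$. Huang and Rahman \cite{HR} extended the qualitative statement to graphs with a common universal cover. McKenzie \cite{Mc} recently proved an Alon--Boppana bound for the poles of locally convergent sequences with exponentially integrable degrees. We adapt his comparison of log-determinants to (1.4), where there is no local limit, and use it to analyse the extremal case.

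In Section 2 we prove that (1.4) and (1.5) imply concentration of the degrees and Khorunzhiy's law for $H(v)$. In Section 3 we treat regular graphs by a different method, uniformly in the degree $d\ge3$. When the second eigenvalue is close to the Ramanujan bound, it locates every eigenvalue, including those at the spectral edges. Section 4 gives the consequences for the poles and the size of $Z_\G$.

\section{Eigenvalue distribution of $H(v)$ under the Riemann hypothesis}

For a function $f$ on $V$ we write $\la f\ra=n^{-1}\sum_xf(x)$. We put $\kappa_k=N_k/(n\r^{k/2})$. The symbol $o(1)$ refers to $n\to\infty$ with all other parameters fixed.

\vskip0.3cm
{\bf Theorem 1.} {\it Let a sequence of simple graphs satisfy (1.4) and (1.5). Then
$$
\big\la|d_x/\r-1|\big\ra\to0\qquad\hbox{and}\qquad\kappa_k\to0\quad\hbox{for every }k.
\eqno(2.1)
$$
The normalized eigenvalue counting measure of $A/\sqrt\r$ converges weakly to the semicircle law on $[-2,2]$. For every real $v$, that of $H(v)$ converges weakly to $\sigma_v$.}
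\vskip0.3cm

We begin with two direct consequences of the assumptions. Write
$$
\det M(v/\sqrt\r)=\prod_{i=1}^{2n}(1-v\omega_i),
\eqno(2.2)
$$
where some $\omega_i$ may vanish. The poles of $Z_\G(v/\sqrt\r)$ in $|v|<\sqrt\r$ are the points $1/\omega_i$ of that disc. The matrix $M(u)$ is invertible for $|u|<1/(2\Delta)$, so $|\omega_i|\le n^{o(1)}$. By (1.5), $n^{-1}\sum_i|\omega_i|^k\le2+o(1)$. Comparing (1.1) with (1.2), and using $N_1=N_2=0$, we get
$$
{1\over n}\sum_i\omega_i^k=\kappa_k-{\bf 1}_{k=2}+o(1),\qquad\kappa_k\le2+o(1).
\eqno(2.3)
$$

Next, $M(0)=I$, and the order of a zero of $\det M$ is at least the dimension of the kernel there. Following the ordered eigenvalues along the real axis, we see that for each fixed $r<1$
$$
M(v/\sqrt\r)\ \hbox{ has at most $n^{o(1)}$ non-positive eigenvalues if } -r\le v\le r.
\eqno(2.4)
$$

The following lemma shows that (2.3) restricts the position of short cycles. Let $c_j(x)$ be $\r^{-j/2}$ times the number of cycles of length $j$ starting at $x$. Thus $\la c_j\ra=\kappa_j$. Put $f_j=\min(c_j,1)$.

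\vskip0.3cm
{\bf Lemma 1.} {\it Assume (1.4) and (1.5), and fix $j\ge3$.

(a) For large $n$, every $X\ge0$ satisfies $\la c_jX\ra\le7\la f_jX^2\ra^{1/2}$.

(b) Let $P$ be a substochastic matrix supported on the edges and reversible with respect to weights $\pi>0$. Suppose that $\la\pi\ra\le2$, that $\max P(x,y)=o(1)$, and that every walk of length $L\ge1$ satisfies
$$
\pi(x_0)P(x_0,x_1)\cdots P(x_{L-1},x_L)\le\r^{-L}.
\eqno(2.5)
$$
Put $\eta=\la\pi(1-P1)\ra$. Then, for every fixed $\ell\ge1$,}
$$
\la\pi f_j\ra\le\ell\eta+\sqrt{2j/\ell}+o(1).
$$

{\it Proof.} (a) A cycle at $x$ leaves towards a neighbour $a$ and returns from a neighbour $b\ne a$. A random choice shows that there is a set $\cal I$ of neighbours such that at least a quarter of the $j$-cycles at $x$ have $a\in\cal I$ and $b\notin\cal I$. Any two of these concatenate to a cycle. Hence $\la c_j^2\ra\le16\kappa_{2j}\le32+o(1)$. Now use $c_j\le(1+c_j)f_j$, $f_j^2\le f_j$ and the Cauchy--Schwarz inequality.

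(b) Write $f=f_j$ and $L=2\ell$. By reversibility, $\la\pi Ph\ra\ge\la\pi h\ra-\eta$ whenever $0\le h\le1$. Therefore
$$
\la\pi fP^Lf\ra=\la\pi(P^\ell f)^2\ra\ge{1\over2}\big(\la\pi f\ra-\ell\eta\big)_+^2.
\eqno(2.6)
$$
Divide the mass $f(x)$ equally among the $j$-cycles at $x$, so that each receives at most $\r^{-j/2}$. Give each walk the mass on the left of (2.5). Then $n\la\pi fP^Lf\ra$ is the total product mass of the triples formed by a walk $x_0,\dots,x_L$, a $j$-cycle $C$ at $x_0$ and a $j$-cycle $C'$ at $x_L$. Each triple has mass at most $\r^{-L-j}$.

Call a triple regular if the following three conditions hold: the vertices $x_i$ are distinct; the edge $x_0x_1$ is neither the first nor the last edge of $C$; the edge $x_Lx_{L-1}$ is neither the first nor the last edge of $C'$. The other triples have total mass at most $2n(L^2+4)\max P=o(n)$. For the third condition this uses reversibility.

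Take a regular triple and an index $1\le i\le L$. Walk from $x_i$ back to $x_0$, around $C$, along the whole path to $x_L$, around $C'$, and back to $x_i$. This is a cycle of length $2L+2j$. The first time at which it revisits a vertex lies in $(i,i+j]$. So the cycle determines $i$ up to $j$ possibilities, and together with $i$ it determines the triple. The regular triples therefore have mass at most
$$
{j\over L}N_{2L+2j}\,\r^{-L-j}\le n\big(j/\ell+o(1)\big).
$$
With (2.6), this proves the lemma. $\Box$

\vskip0.3cm
{\it Proof of Theorem 1.} We estimate $|\det M(u)|$ from both sides at a real point $u=v/\sqrt\r$. This plan, the equation (2.9), and the use of an associated Markov chain to produce cycles are modelled on \cite{Mc}, where they are carried out on the universal cover of a local limit. Here everything takes place on the finite graph.

Fix $v,\e\in(0,1)$ and an integer $J\ge3$, and put
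$$
M_\e=M(u)+(\e+u^2)I=(1+\e)I+u^2D-uA.
$$
We replace $v$ and then $\e$ by sequences converging to them, without changing the notation, so that $|1-v\omega_i|\ge n^{-2}$ for all $i$ and every eigenvalue of $M_\e$ has modulus at least $n^{-2}$. This is possible because each requirement excludes a set of parameters of length $O(1/n)$.

\vskip0.2cm
{\it Step 1. Lower bound.} By (1.5), the factors of (2.2) with $|\omega_i|\ge v^{-1/2}$ contribute $o(n)$ to $\log|\det M(u)|$ and to each power sum. We expand the logarithms of the other factors and use (2.3). This gives
$$
{1\over n}\log|\det M(u)|\ge{v^2\over2}-\sum_{k\le J}{u^kN_k\over kn}-2\sum_{k>J}v^{k/2}-o(1).
\eqno(2.7)
$$
Passing from $M(u)$ to $M_\e$ increases each positive eigenvalue. There are at most $n^{o(1)}$ other eigenvalues, and the modulus of each decreases by a factor at most $1+2n^2$. Hence
$$
\log|\det M(u)|\le\log|\det M_\e|+o(n).
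\eqno(2.8)
$$

{\it Step 2. Change of weights.} By Brouwer's theorem there is $X\in[0,1]^V$ such that
$$
X={Y\over1+Y},\qquad Y=\e+u^2AX.
\eqno(2.9)
$$
Put $g=1-X=1/(1+Y)$ and define
$$
W_{xy}=uA_{xy}\sqrt{g(x)g(y)},\qquad S_{xy}=W_{xy}^2,\qquad Q={\rm diag}(S1).
$$
Equation (2.9) says that $1/g(x)=1+\e+u^2d_x-u^2(Ag)(x)$. Regarding $g$ as a diagonal matrix, we obtain
$$
g^{1/2}M_\e\,g^{1/2}=I-W+Q.
\eqno(2.10)
$$
We have $Y\ge\e$ and $SY=g(Y-\e)\le X\le\min\big(1,Y/(1+\e)\big)$. It follows that the largest eigenvalue of $S$ is at most $1$, and that
$$
\|S^\ell1\|_\infty\le\e^{-1}(1+\e)^{1-\ell},\qquad\ell\ge0.
\eqno(2.11)
$$
In particular $\|Q\|\le1/\e$, however uneven the degrees are.

Apply (2.4) at $\pm v$, together with (2.10) and its analogue for $-u$. The matrices $I\pm W+Q$ have at most $n^{o(1)}$ non-positive eigenvalues. Thus all but $n^{o(1)}$ eigenvalues of $W$ have modulus at most $1+1/\e$. Since $\|W\|\le\Delta$,
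$$
n^{-1}\Tr W^{2p}=O(1)\quad\hbox{for every fixed }p.
\eqno(2.12)
$$

{\it Step 3. Upper bound.} Weight each walk by the product of the entries of $W$ along it. Let $A_k^W(x,y)$ be the total weight of the non-backtracking walks of length $k$ from $x$ to $y$. Let $N_k^W$ be the total weight of the cycles of length $k$. Define
$$
{\cal M}(s)_{xy}=\delta_{xy}\Big(1+\sum_z{s^2S_{xz}\over1-s^2S_{xz}}\Big)-{sW_{xy}\over1-s^2S_{xy}}.
$$
Then, as power series in $s$,
$$
\sum_{k\ge0}s^kA_k^W={\cal M}(s)^{-1},\qquad
\exp\Big(-\sum_{k\ge1}{N_k^W\over k}s^k\Big)=\det{\cal M}(s)\prod_{\{x,y\}\in E}(1-s^2S_{xy}).
\eqno(2.13)
$$
The second identity is the weighted Ihara formula \cite{WF}. For the first, fix an endpoint $z$. Let $G_x$ be the generating function of the non-backtracking walks from $x$ to $z$, and $\Phi_{xy}$ that of those whose first step goes to $y$. Then $G_x=\delta_{xz}+\sum_y\Phi_{xy}$ and $\Phi_{xy}=sW_{xy}(G_y-\Phi_{yx})$. Eliminating $\Phi$ gives the identity.

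We have ${\cal M}(s)=I-sW+s^2Q+\sum_{k\ge3}s^kR_k$, and row sums give $\|R_k\|\le u^{k-2}/\e=o(1)$. Let $U_k$ be the coefficients of $(I-sW+s^2Q)^{-1}$. The companion matrix $\cal C$ satisfies $\det(I-s{\cal C})=\det(I-sW+s^2Q)$, where
$$
{\cal C}=\begin{pmatrix}W&-Q\\ I&0\end{pmatrix},\qquad
{\cal C}^k=\begin{pmatrix}U_k&-U_{k-1}Q\\ U_{k-1}&-U_{k-2}Q\end{pmatrix}.
$$
By (2.12) and H\"older's inequality for Schatten norms, any fixed monomial in $W,Q,R_3,R_4,\dots$ that contains some $R_k$ has Hilbert--Schmidt norm $o(\sqrt n)$, and hence trace $o(n)$. Therefore (2.13) yields
$$
\|U_k-A_k^W\|_{\rm HS}^2=o(n),\qquad\Tr{\cal C}^k=N_k^W-{\bf 1}_{k=2}\Tr Q+o(n).
\eqno(2.14)
$$

The quantity $\|A_k^W\|_{\rm HS}^2$ is a sum over pairs of non-backtracking walks with the same ends. Equal pairs contribute at most $n\|S^k1\|_\infty$. Two different walks have maximal common initial and final segments, of lengths $a$ and $b$ say. Their middle parts form a cycle of length $2i$, where $a+b+i=k$. Such pairs contribute at most $\|S^a1\|_\infty\|S^b1\|_\infty u^{2i}N_{2i}$. Put $\gamma=\max(v^2,1/(1+\e))<1$. By (2.3), (2.11) and (2.14),
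$$
n^{-1}\|{\cal C}^K\|_{\rm HS}^2\le C_{v,\e}K^2\gamma^K+o(1)\qquad(K\ge2).
\eqno(2.15)
$$

For $p\ge2$ and every complex $\zeta$,
$$
\log|1-\zeta|+{\rm Re}\sum_{k<p}\zeta^k/k\le3p|\zeta|^p.
$$
For $|\zeta|\le1-1/p$ this follows by summing the tail of the series. Otherwise each of the $p$ terms is at most $e|\zeta|^p$. We sum this inequality over the eigenvalues of $\cal C$, with $p=2K>J$. By Schur's inequality, the right side sums to at most $6K\|{\cal C}^K\|_{\rm HS}^2$. Now use (2.14), (2.15) and $N_k^W\ge0$. Since $K$ is arbitrary,
$$
\log|\det(I-W+Q)|\le{1\over2}\Tr Q-\sum_{k\le J}{N_k^W\over k}+o(n).
\eqno(2.16)
$$

{\it Step 4. Concentration of the degrees.} Substituting $g=1-X$ and using (2.9), we find
$$
{\Tr Q\over2n}={v^2\over2}-\big\la(1-X/2)(Y-\e)\big\ra.
$$
Consequently
$$
{\Tr Q\over2n}-\la\log g\ra\le{v^2\over2}+\e-\la\psi(Y)\ra,\qquad
\psi(y)={1\over2}\Big(1+y-{1\over1+y}\Big)-\log(1+y).
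$$
Here $\psi(0)=0$ and $\psi'(y)=y^2/(2(1+y)^2)$, so $\psi$ is convex and strictly increasing on $[0,\infty)$.

A cycle $x_1,\dots,x_k$ has weight $u^k\prod_i(1-X(x_i))$. The set of cycles is invariant under rotation, so $u^kN_k-N_k^W\le kn\la c_kX\ra$. Combining this with (2.7), (2.8), (2.10) and (2.16) gives
$$
\psi(\la Y\ra)\le\e+\sum_{j=3}^J\la c_jX\ra+2\sum_{k>J}v^{k/2}+o(1).
\eqno(2.17)
$$

To bound the middle term, we apply Lemma 1(b) with
$$
P(x,y)=u^2A_{xy}X(y)/Y(x),\qquad\pi=XY.
$$
The product $\pi(x)P(x,y)=u^2A_{xy}X(x)X(y)$ is symmetric. We have $P1=1-\e/Y$, so $\eta\le\e$. Also $\la\pi\ra\le\la Y\ra\le\e+v^2\le2$ and $\max P\le u^2/\e$. The left side of (2.5) equals $u^{2L}X(x_0)X(x_L)\prod_{0<i<L}g(x_i)$, which is at most $\r^{-L}$. Since $X^2\le\pi$, the two parts of the lemma give
$$
\la c_jX\ra\le7\big(\ell\e+\sqrt{2j/\ell}\,\big)^{1/2}+o(1).
$$
In (2.17) we now let $n\to\infty$, $\e\to0$, $\ell\to\infty$ and $J\to\infty$, in this order. As $\la Y\ra=\e+v^2\la d_xX\ra/\r$, we obtain
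$$
\lim_{\e\to0}\ \limsup_{n\to\infty}\ \la d_xX\ra/\r=0.
\eqno(2.18)
$$

Fix $\delta\in(0,1)$ and delete all edges that meet $\{x:X(x)>\delta\}$. Let $A'$ and $d_x'$ be the new adjacency matrix and degrees. By (2.18), $\la d_x-d_x'\ra\le\delta\r$ for small $\e$ and large $n$. Moreover $u^2(1-\delta)^2A'\le S$ entrywise, so $\|A'\|\le\r\,v^{-2}(1-\delta)^{-2}$. Since $\la(d_x')^2\ra\le\|A'\|^2$,
$$
\big\la(d_x'/\r-1)^2\big\ra\le v^{-4}(1-\delta)^{-4}-1+2\delta.
$$
Letting $\delta\to0$ and $v\to1$ proves the first relation in (2.1).

\vskip0.2cm
{\it Step 5. Cycles and moments.} By Step 4, there is $d_*=(1+o(1))\r$, with $d_*\ge\r$, such that the vertices of degree above $d_*$ meet $o(n\r)$ edges. Delete these edges, and call the resulting graph $\G''$ and its adjacency matrix $A''$. Lemma 1(b) applies to $P=A''/d_*$ and $\pi=1$, with $\eta=o(1)$. It gives $\la f_j\ra\to0$. Part (a) with $X=1$ then gives $\kappa_j\to0$.

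We count the closed walks of length $k$ in $\G''$. Erasing backtracks reduces each of them to a closed non-backtracking walk, of length $i$ say. At most $2^kd_*^{(k-i)/2}$ walks have a given reduction. If $i>0$, the reduction is a cycle with a possibly empty tail, and there are at most $\sum_ad_*^aN_{i-2a}=o(n\r^{i/2})$ of these. So the walks with non-trivial reduction number $o(n\r^{k/2})$.

The remaining walks are closed in the universal cover, and $k=2p$. They correspond to homomorphisms from rooted plane trees with $p$ edges into $\G''$ in which no vertex has the same image as its grandparent. Fix such a tree and add its edges one at a time. As $P$ is symmetric and substochastic, each edge lowers the sum of $\prod P$ over all homomorphisms by at most $n\eta$. The tree therefore has between $nd_*^p(1-p\eta)$ and $nd_*^p$ homomorphisms, of which at most $npd_*^{p-1}$ are excluded.

Hence the moments of $A''/\sqrt\r$ converge to the Catalan numbers for even $k$ and to zero for odd $k$. Finally, $\|A-A''\|_{\rm HS}^2=o(n\r)$, and $D/\r-I$ has trace norm $o(n)$. Neither perturbation affects the weak limit. Theorem 1 is proved. $\Box$

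\section{Rigidity of eigenvalues of regular graphs}

Let now $\G$ be $d$-regular, $d=q+1\ge3$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Define $\theta_j\in[0,\pi]$ by $\lambda_j=2\sqrt q\cos\theta_j$. We put $\theta_j=0$ if $\lambda_j>2\sqrt q$ and $\theta_j=\pi$ if $\lambda_j<-2\sqrt q$. In this variable the semicircle and Kesten--McKay laws are
$$
d\sigma={2\over\pi}\sin^2\theta\,d\theta,\qquad
d\nu={q(q+1)\over(q+1)^2-4q\cos^2\theta}\,d\sigma .
$$
They satisfy ${2\over3}\sigma\le\nu\le6\sigma$. Define the quantiles $\gamma_j$ by $\nu([0,\gamma_j])=j/n$. From now on $C$ and $c$ denote positive absolute constants.

\vskip0.3cm
{\bf Theorem 2.} {\it Let $\G$ be a simple $d$-regular graph with $d\ge3$, and let $K\ge1$ be an integer. If at most $nd^{-20K}$ eigenvalues are greater than or equal to $2\sqrt q\cosh(1/K)$, then $|\theta_j-\gamma_j|\le C/K$ for all $j$. In particular, if $\lambda_2\le2\sqrt q\cosh\delta$ with $\delta\ge0$, then}
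$$
\max_{1\le j\le n}|\theta_j-\gamma_j|\le C\Big(\delta+{\log d\over\log n}\Big).
\eqno(3.1)
$$

The second statement follows from the first by taking for $K$ the integer part of $\min(1/(2\delta),\log n/(20\log d))$. Both statements are trivial when $K<16$, so we assume $K\ge16$.

Put $z=2\sqrt q\cosh(1/K)$. Let $B_\ell(x)$ be the subgraph induced on the ball of radius $\ell$ about $x$. Call $x$ {\it good} if the largest eigenvalue of $B_{4K}(x)$ is less than $z$, and {\it bad} otherwise. For good $x$ and $\ell\le4K$, let $G^{x,\ell}=(z-A_{B_\ell(x)})^{-1}$. Let $b_k(x)$ be the number of closed non-backtracking walks of length $k$ at $x$, with tails allowed. In this section we set
$$
u=e^{-2/K}/\sqrt q,\qquad h(x)=\sum_{k=1}^Kb_k(x)u^k.
$$

{\bf Lemma 2.} {\it If $x$ is good and $2K\le\ell\le4K$, then}
$$
G^{x,\ell}(x,x)\ge{u\over1-u^2}\big(1+h(x)\big),\qquad h(x)\le12K.
$$

{\it Proof.} Let $\Lambda=B_K(x)$. Form $\Lambda^+$ by joining each $y\in\Lambda$ to the roots of $d-\deg_\Lambda y$ new $q$-ary trees with $K$ levels. The inclusion of $\Lambda$ extends to a locally injective homomorphism from $\Lambda^+$ into $B_{2K}(x)$. So the closed walks at $x$ in $\Lambda^+$ inject into those in $B_{2K}(x)$. As $\Lambda^+$ is connected, $z-A_{\Lambda^+}$ is positive definite, and its inverse at $(x,x)$ is at most $G^{x,\ell}(x,x)$.

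The Green function of an attached tree at its root is $t=q^{-1/2}\sinh1/\sinh(1+1/K)$, and $t\ge u$. The Schur complement on $\Lambda$ is $z-A_\Lambda-t(d-D_\Lambda)$. For $0<s\le u$ we therefore have, as quadratic forms,
$$
s^{-1}M_\Lambda(s)=s^{-1}+qs-A_\Lambda-s(d-D_\Lambda)\ \ge\ z-A_\Lambda-t(d-D_\Lambda)\ >\ 0.
$$
By the first identity of (2.13) with unit weights,
$\sum_{k\ge0}b_k^\Lambda(y)s^k=(1-s^2)M_\Lambda(s)^{-1}(y,y)$ for small $s$. The right side has no singularity on $[0,u]$. By Pringsheim's theorem, the series converges at $s=u$ for every $y\in\Lambda$. Inverting the displayed inequality at $s=u$ proves the first claim.

Fix $y\in\Lambda$ and $k\ge3$. Let $p(a,b)$ be $u^k$ times the number of closed non-backtracking walks of length $k$ in $\Lambda$ that leave $y$ towards $a$ and return from $b$. For every set $\cal I$ of neighbours of $y$,
$$
\sum_{a\in{\cal I},\,b\notin{\cal I}}p(a,b)\le1,\qquad
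\sum_{a\in{\cal I}}p(a,a)\sum_{b\notin{\cal I}}p(b,b)\le1.
$$
Indeed, the walks in the first sum can be concatenated freely, and those in the other two sums alternately. If either bound failed, the series would diverge.

A random choice of $\cal I$ in the first bound gives $\sum_{a\ne b}p(a,b)\le4$. In the second, take a minimal $\cal I$ with $\sum_{a\in\cal I}p(a,a)\ge1$, if one exists. This gives $\sum_ap(a,a)\le2+\max_ap(a,a)$. Also $p(a,a)\le u^kb^\Lambda_{k-2}(a)$. Thus $m_k=\max_yu^kb_k^\Lambda(y)$ satisfies $m_k\le6+m_{k-2}/2$ and $m_1=m_2=0$. Hence $m_k\le12$, which proves the second claim. $\Box$

\vskip0.3cm
{\it Proof of Theorem 2. Step 1. Bad vertices.} We use a standard packing argument, as in \cite{FHSZ}. Take a maximal set of bad vertices at mutual distances at least $8K+2$. Their balls of radius $4K$ are disjoint and have no edges between them. By interlacing, the set has at most $nd^{-20K}$ elements. Every bad vertex is within distance $8K+1$ of it. So the proportion $\beta$ of bad vertices is at most $d^{8K+2-20K}\le d^{-10K}$.

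\vskip0.2cm
{\it Step 2. The tree recursion as an inequality.} For a good vertex $x$, a neighbour $y$ and $1\le\ell\le4K$, put
$$
\phi_\ell(y,x)=\sqrt q\ G^{x,\ell}(y,x)/G^{x,\ell}(x,x).
$$
Then $\phi_\ell(y,x)/\sqrt q$ is the sum of $z^{-{\rm length}}$ over the walks in $B_\ell(x)$ that start at $y$ and stop on first reaching $x$. In particular $\phi_\ell\ge\sqrt q/z$. The resolvent equation at $(x,x)$ reads
$$
0<{1\over G^{x,\ell}(x,x)}=z-{1\over\sqrt q}\sum_{y\sim x}\phi_\ell(y,x).
\eqno(3.2)
$$

Let $x\sim y$ both be good, let $1\le\ell<4K$, and write $G=G^{x,\ell+1}$. Then
$$
zG(y,x)=G(x,x)+\sum_{w\sim y,\ w\ne x}G(w,x).
$$
In $G(w,x)$ keep only the walks that reach $y$ before leaving $B_\ell(y)$, which is contained in $B_{\ell+1}(x)$. This gives $G(w,x)\ge q^{-1/2}\phi_\ell(w,y)G(y,x)$. Hence
$$
{1\over\phi_{\ell+1}(y,x)}+{1\over q}\sum_{w\sim y,\ w\ne x}\phi_\ell(w,y)\le2\cosh{1\over K}.
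\eqno(3.3)
$$
On a tree this is an equality, the familiar first-passage recursion \cite{Wo}.

For bad $x$ we set $\phi_\ell(y,x)=1$. By (3.2) and $\phi_\ell\ge\sqrt q/z$, inequality (3.3) holds on edges with a bad end once $1$ is added to its right side. Let $\E$ denote the average over all oriented edges. Averaging (3.3) gives
$$
\E\phi_{\ell+1}^{-1}+\E\phi_\ell\le2\cosh(1/K)+2\beta\le2+\e,\qquad\e=4/K^2.
\eqno(3.4)
$$

Put $p_\ell=\E\phi_\ell-1$. By Jensen's inequality, $1/(1+p_{\ell+1})\le1-p_\ell+\e$. Induction gives $p_\ell\ge-1/\ell-\ell\e$, so $p_{2K}\ge-9/K$. On the other hand, if $p_\ell\ge4/K$, then $p_{\ell+1}>0$ and
$$
{1\over p_{\ell+1}}\le{1\over p_\ell-\e}-1\le{1\over p_\ell}-{1\over2}.
$$
This cannot be repeated $K$ times starting from $1/p_\ell\le K/4$. Thus $p_{3K}<4/K$.

Let $\chi(\phi)=(\phi-1)^2/\phi$, a convex function. Inequality (3.4) can be written as $\E\chi(\phi_{\ell+1})\le p_{\ell+1}-p_\ell+\e$. Summing over $2K\le\ell<3K$, we find an $\ell\in(2K,3K]$ such that
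$$
\E\chi(\phi_\ell)\le17/K^2.
\eqno(3.5)
$$

{\it Step 3. Cycles of all lengths up to $K/2$.} For this $\ell$, let $\bar\phi(x)$ be the mean of $\phi_\ell(y,x)$ over $y\sim x$. Put $s=h/(1+h)$. At a good vertex, (3.2) and Lemma 2 give
$$
{d\over q}\bar\phi\ge{z-(u^{-1}-u)(1-s)\over\sqrt q}\ge{d\over q}-{C\over K}+{s\over2}.
$$
Since $s\le1$ and $\min((\phi-1)_+,1)^2\le2\chi(\phi)$, we get $s^2\le C\chi(\bar\phi)+C/K^2$. By (3.5) and convexity, $\la s^2{\bf 1}_{\rm good}\ra\le C/K^2$.

Now $h=s+(1+h)s^2$, and $h\le12K$ at good vertices. The bad vertices contribute at most $\beta Kd^K$ to $\la h\ra$. Therefore $\la h\ra\le C/K$.

A cycle can be given a tail of length $a\ge1$ in $(q-1)q^{a-1}\ge q^a/2$ ways, and the resulting closed walk determines both the cycle and the tail. Using $0\le a\le K/4$ and cycles of length at most $K/2$, we conclude that
$$
{1\over n}\sum_{k\le K/2}N_k\,q^{-k/2}\le{C\over K}\la h\ra\le{C\over K^2}.
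\eqno(3.6)
$$

{\it Step 4. Location of the eigenvalues.} We use Markov--Stieltjes polynomials, as Sodin \cite{So} did for graphs of large girth. Let $\mu$ be the normalized counting measure of the numbers $\lambda_j/(2\sqrt q)$. We regard $\nu$ and $\sigma$ also as measures on $[-1,1]$ through $\xi=\cos\theta$. For the Chebyshev polynomials $T_k$, formula (1.2) gives the trace formula
$$
2\int T_k\,d(\mu-\nu)={N_k\over nq^{k/2}},\qquad k\ge1.
$$
Put $\|f\|_1=\int_0^\pi|f(\cos\theta)|\,d\theta$. By (3.6), every polynomial $f$ of degree at most $K/2$ satisfies
$$
\Big|\int f\,d(\mu-\nu)\Big|\le CK^{-2}\|f\|_1.
\eqno(3.7)
$$

Let $m=\lfloor K/4\rfloor$ and $\alpha_i=i\pi/(m+1)$ for $1\le i\le m$. The Gauss quadrature for $\sigma$ has nodes $\xi_i=\cos\alpha_i$ and weights $2\sin^2\alpha_i/(m+1)$. For each $i$ there are polynomials $f_\pm$ of degree at most $2m-2$ such that
$$
f_-\le{\bf 1}_{(\xi_i,\infty)},\qquad{\bf 1}_{[\xi_i,\infty)}\le f_+
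$$
on the whole real line, with equality at all the nodes \cite[\S3.411]{Sz}. The quadrature gives
$$
\int(f_+-f_-)\,d\nu\le6\int(f_+-f_-)\,d\sigma\le C\sin^2\alpha_i/K.
$$

A polynomial $f\ge0$ of degree at most $K$ satisfies $\max_{[-1,1]}f\le CK\|f\|_1$. So the angles within $c/K$ of $0$ or $\pi$ carry at most half of $\|f\|_1$, and hence $\|f\|_1\le CK^2\int f\,d\sigma$. In particular $\|f_+-f_-\|_1\le CK\sin^2\alpha_i$.

Since $\sin\alpha_i\ge c/K$, the bound $CK\sin^2\alpha_i$ also holds for $\|f_\pm\|_1$ if $\alpha_i\le\pi/2$, and for $\|1-f_\pm\|_1$ otherwise. By (3.7), both $\mu((\xi_i,\infty))$ and $\mu([\xi_i,\infty))$ equal
$$
\nu\{\theta\le\alpha_i\}+O(\sin^2\alpha_i/K).
\eqno(3.8)
$$

By concavity of the sine, $\nu\{a\le\theta\le b\}\ge c(b-a)\max(\sin^2a,\sin^2b)$. So for a large absolute constant $C_0$, relation (3.8) gives $\theta_j<\alpha_i$ whenever $\alpha_i\ge\gamma_j+C_0/K$. It also gives $\theta_j>\alpha_i$ whenever $\alpha_i\le\gamma_j-C_0/K$. The points $\alpha_i$ divide $[0,\pi]$ into intervals of length at most $4\pi/K$, so $|\theta_j-\gamma_j|\le(C_0+4\pi)/K$. Theorem 2 is proved. $\Box$

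\vskip0.3cm
Suppose that $\lambda_2\le2\sqrt q$, and put $L=\log n/\log d$. For $j=2$, estimate (3.1) gives $\lambda_2\ge2\sqrt q(1-C/L^2)$, which is Friedman's form of the Alon--Boppana bound \cite{Fr}. Theorem 2 extends this precision, from both sides, to all the angles. For example, $\lambda_n\le-2\sqrt q(1-C/L^2)$. Also, an eigenvalue $2\sqrt q\cos\theta$ with $\theta\in[0,\pi]$ has multiplicity at most
$$
Cn(\sin\theta+1/L)^2/L .
$$
This is $O(n/L)$ for every $\theta$, and $O(n/L^3)$ for the second eigenvalue.

\section{Applications to the poles and the size of the zeta function}

We return to the general sequences of Section 2. Hypothesis (1.5) confines the poles from one side only. It nevertheless determines their limiting distribution.

\vskip0.3cm
{\bf Theorem 3.} {\it Under (1.4) and (1.5), the measures $(2n)^{-1}\sum_i\delta_{\omega_i}$ converge weakly to the Sato--Tate measure $\pi^{-1}\sin^2\theta\,d\theta$ on the unit circle. Moreover, in $L^1_{\rm loc}({\mathbb C})$,
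$$
{1\over n}\log|Z_\G(v/\sqrt\r)|\ \to\
\begin{cases}
0,&|v|\le1,\\
{1\over2}{\rm Re}\,(v^2-v^{-2})-2\log|v|,&|v|\ge1.
\end{cases}
\eqno(4.1)
$$
The convergence also holds at each $v$ with $|v|<1$ whose distance from the poles is bounded below.}
\vskip0.3cm

{\it Proof.} By (1.5), the measures are tight and every limit point $\tau$ is supported in the closed unit disc. Their absolute moments are bounded. So (2.3) and Theorem 1 give $\int\omega^k\,d\tau=-{1\over2}{\bf 1}_{k=2}$ for $k\ge1$. For $0<r<1$ it follows that
$$
\int{1-r^2|\omega|^2\over|1-r\omega|^2}\,d\tau(\omega)={\rm Re}\int{1+r\omega\over1-r\omega}\,d\tau(\omega)=1-r^2.
$$
Let $r\to1$. By Fatou's lemma, $\tau$ has no mass in the open disc. It is therefore a measure on the circle, and its Fourier coefficients are those of the Sato--Tate measure.

By (1.2) and (2.2), the left side of (4.1) equals ${1\over2}{\rm Re}\,v^2-n^{-1}\sum_i\log|1-v\omega_i|+o(1)$. The map $\omega\mapsto\log|1-v\omega|$ is continuous with values in $L^1_{\rm loc}$, and its norm on a given disc is $O(\log(2+|\omega|))$. We may thus pass to the limit. The integral $2\int\log|1-v\omega|\,d\tau$ equals ${1\over2}{\rm Re}\,v^2$ for $|v|\le1$ and $2\log|v|+{1\over2}{\rm Re}\,v^{-2}$ for $|v|\ge1$. This gives (4.1).

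For the last statement, fix $r\in(|v|,1)$. Each of the at most $n^{o(1)}$ terms with $|\omega_i|\ge1/r$ is $O(\log n)$. On $|\omega|\le1/r$ the logarithm is bounded and continuous. $\Box$

\vskip0.3cm
On $(-1,1)$ the limit in (4.1) is the value predicted in \cite{Kh} for the mean over Erd\H os--R\'enyi graphs. For regular Ramanujan graphs we also have an upper bound for $1/Z_\G$ that is uniform up to the critical circle.

\vskip0.3cm
{\bf Theorem 4.} {\it Every connected simple $d$-regular Ramanujan graph with $d=q+1\ge3$ satisfies}
$$
\max_{|u|\le q^{-1/2}}\log|Z_\G(u)^{-1}|\le Cn\,{\log d\over\log n}.
\eqno(4.2)
$$

{\it Proof.} We follow the majorant method of \cite{CS}. By the maximum principle we may take $u=e^{it}/\sqrt q$. Formula (1.2) and the trace formula give
$$
{1\over n}\log|Z_\G(u)^{-1}|=\int F\,d(\mu-\nu),\qquad F(\xi)=\log|1-2\xi e^{it}+e^{2it}|.
$$
Let $K=\lfloor\log n/(20\log d)\rfloor$. We have $F\le\log4$ on $[-1,1]$, the integral $\int F\,d\nu$ is bounded, and the trivial eigenvalues contribute $O(n^{-1}\log d)$. This settles the case $K<16$.

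Let $K\ge16$. By \cite{CV}, for every $N$ there is a real trigonometric polynomial $U$ of degree at most $N$ and mean $(\log2)/(N+1)$ such that $U(\theta)\ge\log|1-e^{i\theta}|$. We may take $U$ even. Choose $N=\lfloor K/2\rfloor$ and define a polynomial $f$ by $f(\cos\theta)=U(\theta+t)+U(\theta-t)$.

Then $f\ge F$ on $[-1,1]$, $\|f\|_1\le C$, and $\int(f-F)\,d\nu\le C/K$. At the trivial eigenvalues $F-f\le CKd^K$, and their total $\mu$-mass is at most $2d^{-20K}$. By (3.7),
$$
\int F\,d(\mu-\nu)\le\int f\,d(\mu-\nu)+{C\over K}\le{C\over K}.
$$
Theorem 4 is proved. $\Box$

\vskip0.3cm
Littlewood \cite{Li} deduced from the classical Riemann hypothesis that $\log|\zeta({1\over2}+it)|$ is bounded above by $C\log t/\log\log t$, and that the error in the count of zeros obeys the same bound. Estimates (4.2) and (3.1) with $\delta=0$ are the corresponding statements for regular graphs, with $n$ in place of $\log t$. In the classical setting the supply of small primes is known in advance. A graph may have many short cycles, so their number had to be controlled by the Riemann hypothesis itself.

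Some restriction on the growth of the degree is necessary in Theorem 1. The incidence graphs of generalized hexagons of order $(q,q)$ are Ramanujan, have degree of order $n^{1/5}$, and have only seven distinct eigenvalues. For Ramanujan graphs of degree $n^\alpha$, Theorem 2 bounds the deviation from the Kesten--McKay quantiles by $C\alpha$. We do not know whether a non-vanishing deviation occurs for arbitrarily small $\alpha$, nor whether the logarithmic term in (3.1) is optimal for fixed $d$.

\end{document}
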